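\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\F{\mathcal F}
\def\I{\mathbf 1}
\def\ep{\varepsilon}

\begin{document}

\title{\large\bf EXACTLY OPTIMAL TRACKING OF MULTIPLE TRANSIENT CHANGES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data stream alternates between an ``in-control'' and an ``out-of-control''
distribution, and its state has to be reported after every observation. The
number and the lengths of the segments are arbitrary, and change-points may
depend on the past data. A family of CUSUM procedures with two barriers, which
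includes the self-correcting CUSUM of Baron and Malov, is shown to have the
Wald--Wolfowitz property: each member exactly minimizes both the detection
delay and the readjustment delay among all procedures with no higher error
rates. Moreover, misclassification rates and delays are attainable in tracking
if and only if they are attainable as error probabilities and expected sample
sizes of a sequential test. This determines the minimax number of
misclassified observations up to a bounded term.
\end{abstract}

\section{Introduction to the tracking of transient changes}

A process with transient changes leaves its base distribution $F$ for a
disturbed distribution $G$, comes back, and may do so any number of times. When
such a process cannot be stopped and repaired, one alarm is not enough. The
observer has to \emph{track} it, that is, to announce every disorder and every
readjustment while the data keep arriving. Examples include spikes of
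electricity prices \cite{BM21}, periods of poor performance of a hospital
\cite{GL13}, and waves of an epidemic \cite{MS20}.

Exact optimality is well understood when there is at most one change. With no
change, the sequential probability ratio test (SPRT) minimizes the expected
sample size under $F$ and under $G$ at the same time, by the theorem of Wald and
Wolfowitz \cite{WW48}. With one permanent change, the CUSUM procedure of Page
\cite{Page54} minimizes the worst-case delay of Lorden \cite{Lorden71}, by the
theorem of Moustakides \cite{Mou86}.

For repeated changes, Baron and Malov \cite{BM21} proposed a
\emph{self-correcting CUSUM}, in which a direct and a reverse CUSUM take turns.
They gave thresholds that control the familywise rates of false alarms and
false readjustments; see also \cite{BM25}. Whether another procedure can follow
the changes faster is not addressed in \cite{BM21}. A single CUSUM with an
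additional upper barrier was proposed by Gandy and Lau \cite{GL13}, and by
Marano and Sayed \cite{MS20}, who approximated its error rate and delay.

The closest optimality result is due to Lau and Gandy \cite{LG13}. Applying the
theorem of Moustakides in each direction, they showed that a pair of such charts
minimizes the time to the \emph{first} signal after a \emph{permanent} change,
whatever happened before it. This criterion does not count errors made after
that signal, and it does not determine the upper barrier. When the changes
follow a known Markov chain, Bayes tracking rules are found in
\cite{BL09,Gapeev16,MUZ19}, and a simple asymptotically efficient filter in
\cite{KL92}. More recently, minimax rates for tracking a piecewise constant mean
were studied in \cite{GIZ26}, and optimal stopping during one of several
transient changes in \cite{TH26}. To our knowledge, no exact minimax solution of
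the whole tracking problem has been available.

In this work, we give such a solution. A procedure is judged by bounds of the
form
\[
\E(\mbox{time in error})\ \le\ \mbox{error rate}\times\E(\mbox{time})
\ +\ \mbox{delay}\times\E(\mbox{number of transient changes}),
\]
one for each state. Section~\ref{sec:model} defines these criteria and evaluates
them for a family of barrier CUSUM procedures that contains the procedures of
\cite{BM21} and \cite{MS20}. Section~\ref{sec:opt} proves that \emph{every}
member of the family minimizes \emph{both} delays, for all values of its
barriers and thresholds. In Section~\ref{sec:equiv}, we find all the attainable
misclassification rates and delays. They turn out to be exactly the attainable
error probabilities and expected sample sizes of sequential tests of $F$ against
$G$. A formula for the minimax risk follows, and the Wald--Wolfowitz theorem is
recovered along the way. Non-random change-points and unknown distributions are
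considered in Section~\ref{sec:fixed}.

Two ideas are borrowed. Ritov \cite{Ritov90} constructed a data-dependent
change-point whose posterior odds follow the CUSUM statistic, and our least
favorable scenarios are two-sided, recurrent versions of it. The relation
between a reflected random walk and an absorbed walk run backward in time is
classical \cite{Siegmund76}.

\section{Error rates, delays, and barrier CUSUM procedures}\label{sec:model}

Let $F\ne G$ be known, mutually absolutely continuous distributions with
densities $f$ and $g$. Write $L_t=g(X_t)/f(X_t)$, let $L$ be a generic copy of
$L_t$, and let $\F_t=\sigma(X_1,\ldots,X_t)$. The symbols $\P_F$ and $\P_G$
refer to i.i.d.\ observations. Note that $\gamma=\E_F\sqrt L<1$.

\subsection{Scenarios and performance criteria}

As in \cite{BM21}, there are change-points $0\le a_1<b_1<a_2<\cdots$, finite or
infinite in number, and $X_{a_k+1},\ldots,X_{b_k}$ are out of control. Put
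$\theta_t=1$ if $a_k\le t<b_k$ for some $k$, and $\theta_t=0$ otherwise. A
\emph{scenario} specifies, for each $t\ge0$, the conditional distribution of
$\theta_t$ given $X_1,\ldots,X_t$ and $\theta_0,\ldots,\theta_{t-1}$. Given all
these variables and $\theta_t$, the next observation $X_{t+1}$ follows $F$ if
$\theta_t=0$ and $G$ if $\theta_t=1$. Non-random change-points are a special
case. Dependence on the past data plays the same role here as the essential
supremum in Lorden's criterion; see \cite{Ritov90}.

A \emph{procedure} is a sequence of $\F_t$-measurable decisions
$d_t\in\{0,1\}$, $t\ge0$, that estimate $\theta_t$. For the first $n$
observations and $i=0,1$, define
\[
\begin{aligned}
K&=\#\{k: a_k<n\}, & M_i&=\#\{t<n:\ \theta_t=i,\ d_t\ne i\},\\
n_i&=\#\{t<n:\ \theta_t=i\},\qquad &
A_i&=\#\{t<n:\ \theta_t=i,\ d_t=i,\ d_{t+1}\ne i\}.
\end{aligned}
\]
Thus $M_1$ is the total time during which a disorder goes unreported, and $M_0$
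is the total time under an unnecessary alarm. Further, $A_0$ is the number of
false alarms, understood as alarms triggered by an in-control observation, and
$A_1$ is the number of false readjustments.

We say that a procedure has \emph{misclassification rates} $\ep_0,\ep_1$,
\emph{readjustment delay} $D_0$, and \emph{detection delay} $D_1$, all finite
and non-negative, if in every scenario
\begin{equation}\label{M}
\E M_i\le\ep_i\,\E n_i+D_i\,\E K+o(n),\qquad i=0,1,
\end{equation}
as $n\to\infty$. It has \emph{false signal rates} $\varphi_0,\varphi_1$ if there
is a constant $C<\infty$ such that in every scenario
\begin{equation}\label{A}
\E A_i\le\varphi_i\,\E n_i+C\,\E K+o(n),\qquad i=0,1.
\end{equation}
The remainders may depend on the scenario. They only widen the class of
competitors, since the optimal procedures will satisfy \eqref{M} for all $n$
with no remainder.

All our upper bounds come from the following lemma.

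\begin{lemma}\label{lem:tele}
Let $y_t\in[0,D]$ be $\F_t$-measurable, and let $\xi_t$ be bounded and
$\F_{t+1}$-measurable. If $y_t\ge\E_G(\xi_t+y_{t+1}\,|\,\F_t)$ for all $t$, then
$\E\sum_{t<n}\theta_t\xi_t\le D\,\E K$ in every scenario. If the same condition
holds with $\E_F$, then $\E\sum_{t<n}(1-\theta_t)\xi_t\le D\,\E K+y_0$.
\end{lemma}

\begin{proof}
Since $\theta_t$ is chosen before $X_{t+1}$, we have
$\E\,\theta_t\xi_t\le\E\,\theta_t(y_t-y_{t+1})$. Over each of the $K$
out-of-control segments, the differences $y_t-y_{t+1}$ add up to at most $D$. In
the second case, an in-control segment starting at time $0$ contributes at most
$y_0$, and there are at most $K$ other in-control segments.
\end{proof}

\subsection{Barrier CUSUM procedures}

Choose positive \emph{barriers} $\ell\le u$ and \emph{thresholds} $s_1\le s_0$
such that $\ell\le s_0$ and $s_1\le u$. Let $H_i$ be either $[s_i,\infty)$ or
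$(s_i,\infty)$, with $H_0\subset H_1$, and put
\[
[x]_0=x\vee\ell,\qquad [x]_1=x\wedge u,\qquad \sigma(x,d)=\I\{x\in H_d\}.
\]
The \emph{barrier CUSUM} starts at $(R_0,d_0)=(\ell,0)$ and proceeds by
\begin{equation}\label{cusum}
Q_t=R_{t-1}L_t,\qquad d_t=\sigma(Q_t,d_{t-1}),\qquad R_t=[Q_t]_{d_t}.
\end{equation}
The likelihood ratio is kept above $\ell$ until it crosses $s_0$ and raises an
alarm. Then it is kept below $u$ until it crosses $s_1$ and signals a
readjustment. There are two extreme cases.

\begin{itemize}
\item[(i)] Let $\ell=u=1$, $H_0=[e^h,\infty)$, and
$H_1=(e^{-\tilde h},\infty)$, where $h,\tilde h>0$. Then $|\log R_t|$ is
alternately the direct and the reverse CUSUM, restarted from zero at each
signal. This is the \emph{self-correcting CUSUM} of \cite{BM21} with thresholds
$h$ and $\tilde h$.

\item[(ii)] Let $\ell<1\le u$ and $H_0=H_1=[1,\infty)$. Then
$R_t=(R_{t-1}L_t\vee\ell)\wedge u$ and $d_t=\I\{R_t\ge1\}$. This is the chart of
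\cite{GL13,MS20}. We call it the \emph{single-threshold CUSUM}.
\end{itemize}

Apart from the starting point, the family is invariant under the
\emph{reflection} that exchanges $F$ with $G$, $x$ with $1/x$, and $d$ with
$1-d$. A statement about one of the states therefore implies its counterpart for
the other.

\subsection{Error rates and delays of a barrier CUSUM}

A superscript $x,d$ will mean that \eqref{cusum} is started at
$(R_0,d_0)=([x]_d,d)$. Whatever the start, for $t\ge1$,
\begin{equation}\label{compact}
R_t\in[\ell,s_0]\ \mbox{ if } d_t=0,\qquad R_t\in[s_1,u]\ \mbox{ if } d_t=1.
\end{equation}
Since $F\ne G$, there is $c>1$ such that the events $\{L\ge c\}$ and
$\{L\le1/c\}$ have positive probabilities under both distributions. By
\eqref{compact}, there is $m$ such that, after the first step, any $m$
consecutive observations with $L_t\ge c$ bring $(R_t,d_t)$ to $(u,1)$, and any
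$m$ with $L_t\le1/c$ bring it to $(\ell,0)$. Hence, under $\P_F$ and under
$\P_G$, this Markov chain satisfies Doeblin's condition. Its distribution
converges geometrically in total variation, uniformly in the start, to a
stationary law that gives positive mass to both points. We can thus define
\[
\begin{aligned}
\ep_0^*&=\lim_t\P_F(d_t=1),\qquad&\varphi_0^*&=\lim_t\P_F(d_t=0,\,d_{t+1}=1),\\
\ep_1^*&=\lim_t\P_G(d_t=0),&\varphi_1^*&=\lim_t\P_G(d_t=1,\,d_{t+1}=0),
\end{aligned}
\]
where $0<\ep_i^*<1$, and
\begin{equation}\label{Dstar}
D_0^*=\sum_{t\ge0}\bigl[\P_F^{u,1}(d_t=1)-\P_F^{\ell,0}(d_t=1)\bigr],\qquad
D_1^*=\sum_{t\ge0}\bigl[\P_G^{\ell,0}(d_t=0)-\P_G^{u,1}(d_t=0)\bigr].
\end{equation}
Let $v_n(x,d)=\sum_{t<n}\P_G^{x,d}(d_t=0)$ and
$v(x,d)=\lim_n[v_n(x,d)-v_n(u,1)]$. The limit is uniform, and conditioning on
the first observation gives
\begin{equation}\label{v}
v(x,d)=v(r,d)=1-d-\ep_1^*+\E_G\,v\bigl(rL,\sigma(rL,d)\bigr),\qquad r=[x]_d.
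\end{equation}

\begin{lemma}\label{lem:mono}
The function $v(x,d)$ is non-increasing in $x$ and in $d$. Consequently,
$0=v(u,1)\le v(x,d)\le v(\ell,0)=D_1^*$.
\end{lemma}

\begin{proof}
We show by induction that $v_n$ is non-increasing in both arguments, starting
from $v_0=0$. Suppose this holds for $v_n$. Since $v_n(x,d)=v_n([x]_d,d)$, its
minimum is $v_n(u,1)$ and its maximum is $v_n(\ell,0)$. Also,
$\tilde v_n(x,d)=v_n(x,\sigma(x,d))$ is non-increasing in both arguments. The
recursion
\[
v_{n+1}(x,d)=1-d+\E_G\,\tilde v_n([x]_dL,d)
\]
shows that $v_{n+1}$ is non-increasing in $x$, and that
$v_{n+1}(x,0)\ge v_{n+1}(x,1)$ for $\ell\le x\le u$. For the other values of $x$,
we use $v_n\le v_{n+1}\le v_n+1$:
\[
\begin{aligned}
v_{n+1}(x,0)&\ge1+v_n(u,1)\ge v_{n+1}(u,1)=v_{n+1}(x,1)&&\mbox{for } x>u,\\
v_{n+1}(x,1)&\le v_n(\ell,0)\le v_{n+1}(\ell,0)=v_{n+1}(x,0)&&\mbox{for } x<\ell.
\end{aligned}
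\]
The lemma follows by passing to the limit.
\end{proof}

By \eqref{v}, Lemma~\ref{lem:tele} applies to $y_t=v(R_t,d_t)$ and
$\xi_t=1-d_t-\ep_1^*$, and it bounds $\E M_1$. The reflected function vanishes
at the starting point $(\ell,0)$, so it bounds $\E M_0$ with $y_0=0$. For $A_0$,
take $\xi_t=\I\{d_t=0,d_{t+1}=1\}-\varphi_0^*$, and let $y_t$ be a constant plus
the bounded series $\sum_{j\ge t}\E_F(\xi_j\,|\,\F_t)$. The case of $A_1$ is
symmetric. We have proved the following.

\begin{proposition}\label{prop:upper}
For a barrier CUSUM, there is $C<\infty$ such that in every scenario, for all
$n$ and $i=0,1$,
\[
\E M_i\le\ep_i^*\,\E n_i+D_i^*\,\E K,\qquad
\E A_i\le\varphi_i^*\,\E n_i+C(\E K+1).
\]
\end{proposition}

For the self-correcting CUSUM, these constants are expressed through the run
lengths $T$ and $\tilde T$ of the direct and the reverse CUSUM. The
renewal--reward theorem and optional stopping in \eqref{v} give
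\[
\begin{aligned}
\varphi_0^*&=1/\E_F(T+\tilde T),\qquad&\ep_0^*&=\varphi_0^*\,\E_F\tilde T,\qquad&
D_0^*&=(1-\ep_0^*)\,\E_F\tilde T,\\
\varphi_1^*&=1/\E_G(T+\tilde T),&\ep_1^*&=\varphi_1^*\,\E_GT,&
D_1^*&=(1-\ep_1^*)\,\E_GT.
\end{aligned}
\]

\section{Simultaneous optimality for detection and readjustment}\label{sec:opt}

Throughout this section, a barrier CUSUM is fixed. We first find prices of the
errors under $F$ that make its thresholds optimal. Then we construct a scenario
in which no procedure can do better at these prices.

\subsection{Lagrange multipliers}

Both prices are obtained by integrating the function $v$.

\begin{lemma}\label{lem:mult}
There are constants $\lambda>0$ and $\mu\ge0$, with $\mu=0$ if $s_0=s_1$, and a
bounded function $w(x,d)$ with the following properties.
\begin{itemize}
\item[(a)] With $r=[x]_d$ and $\sigma=\sigma(rL,d)$,
\begin{equation}\label{w}
w(x,d)=w(r,d)=\lambda(d-\ep_0^*)-\mu\varphi_0^*
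+\E_F\bigl[w(rL,\sigma)+\mu\I\{\sigma>d\}\bigr].
\end{equation}
\item[(b)] For all $x$ and $d$, the decision $j=\sigma(x,d)$ minimizes
$w(x,j)+\mu\I\{j>d\}+x\,v(x,j)$ over $j\in\{0,1\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Define
\[
V(x,d)=\int_{s_1}^xv(y,d)\,dy,\qquad w(x,d)=V(x,d)-x\,v(x,d),\qquad
\Delta(x)=V(x,0)-V(x,1).
\]
By Lemma~\ref{lem:mono}, $\Delta$ is non-decreasing, and $\Delta(s_1)=0$. Put
$\mu=\Delta(s_0)\ge0$ and
\[
\tilde V(x,d)=\min_{j\in\{0,1\}}\bigl[V(x,j)+\mu\I\{j>d\}\bigr].
\]
For $d=0$, the minimum is decided by comparing $\Delta(x)$ with $\Delta(s_0)$,
and for $d=1$, by comparing it with $\Delta(s_1)$. It is therefore attained at
$j=\sigma(x,d)$, which proves (b).

It follows that $\tilde V(\cdot,d)$ is Lipschitz, with derivative
$v(x,\sigma(x,d))$ almost everywhere. Let
\[
U(x,d)=(1-d-\ep_1^*)\,x+\E_F\tilde V(xL,d).
\]
By Fubini's theorem and the identity $\E_F(L\,\cdot)=\E_G(\cdot)$, the function
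$U(\cdot,d)$ is an indefinite integral of
\[
U'(x,d)=1-d-\ep_1^*+\E_G\,v\bigl(xL,\sigma(xL,d)\bigr).
\]
By \eqref{v}, $U'(r,d)=v(r,d)$ on the interval $\{r:[r]_d=r\}$. Hence there are
constants $\kappa_0,\kappa_1$ such that on this interval
\begin{equation}\label{VU}
V(r,d)=U(r,d)+\kappa_d.
\end{equation}

Put $\lambda=\kappa_1-\kappa_0$. Since $U'(\cdot,0)$ is non-increasing, we have
$U'(x,0)\ge v(\ell,0)=v(x,0)$ for $x<\ell$. Therefore
$V(x,0)\ge U(x,0)+\kappa_0$ for all $x>0$. Using $s_1\le u$ and
$\tilde V(\cdot,0)\ge\tilde V(\cdot,1)$, we get
\[
0=\Delta(s_1)\ge U(s_1,0)-U(s_1,1)-\lambda\ge s_1-\lambda,
\]
so that $\lambda\ge s_1>0$.

It remains to prove (a). The function $v(\cdot,d)$ is constant between $x$ and
$r=[x]_d$, hence $w(x,d)=w(r,d)$. Multiplying \eqref{v} by $r$ gives
\[
r\,v(r,d)=(1-d-\ep_1^*)\,r+\E_F\bigl[rL\,v(rL,\sigma)\bigr].
\]
Subtracting this from \eqref{VU}, we obtain
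\[
w(r,d)=\kappa_0+\lambda d+\E_F\bigl[w(rL,\sigma)+\mu\I\{\sigma>d\}\bigr].
\]
On the right, $w(rL,\sigma)=w([rL]_\sigma,\sigma)$, and $[rL]_\sigma$ lies in a
fixed compact interval by \eqref{compact}. Thus $w$ is bounded. Integrating the
last equation with respect to the stationary law under $\P_F$ yields
$\kappa_0+\lambda\ep_0^*+\mu\varphi_0^*=0$, and \eqref{w} follows.
\end{proof}

\subsection{A least favorable scenario}

Change-points can be arranged to produce any prescribed posterior odds.

\begin{lemma}\label{lem:steer}
Let $O_t>0$ be $\F_t$-measurable, $t\ge0$, and let
\[
p_t=\frac{O_t}{1+O_t},\qquad q_t=\frac{O_{t-1}L_t}{1+O_{t-1}L_t}.
\]
There is a scenario in which $\P(\theta_t=1\,|\,\F_t)=p_t$ and, for $t\ge1$,
\begin{gather*}
\P(\theta_{t-1}=1\,|\,\F_t)=q_t,\\
\P(\theta_t>\theta_{t-1}\,|\,\F_t)=(p_t-q_t)^+,\qquad
\P(\theta_t<\theta_{t-1}\,|\,\F_t)=(q_t-p_t)^+.
\end{gather*}
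\end{lemma}

\begin{proof}
Let $\theta_0=1$ with probability $p_0$. At time $t\ge1$, change the state from
$0$ to $1$ with probability $(p_t-q_t)^+/(1-q_t)$, and from $1$ to $0$ with
probability $(q_t-p_t)^+/q_t$. The statements follow by induction from Bayes'
formula.
\end{proof}

\begin{theorem}[Simultaneous optimality]\label{thm:main}
Let $\ep_i^*,\varphi_i^*,D_i^*$ be the characteristics of any barrier CUSUM. If
a procedure satisfies \eqref{M} and \eqref{A} with $\ep_i\le\ep_i^*$ and
$\varphi_i\le\varphi_i^*$ for $i=0,1$, then
\[
D_0\ge D_0^*\quad\mbox{and}\quad D_1\ge D_1^*.
\]
If $s_0=s_1$, the conclusion holds without condition \eqref{A}.
\end{theorem}

\begin{proof}
The reflection changes $K$ by at most one, so it is enough to prove that
$D_1\ge D_1^*$.

\emph{Step 1. The scenario.} Let $d_t$ now denote the decisions of the competing
procedure. Using these decisions, define
\[
R_0=\ell,\qquad Q_t=R_{t-1}L_t,\qquad R_t=[Q_t]_{d_t}.
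\]
Fix $\eta>0$ and take the scenario of Lemma~\ref{lem:steer} with $O_t=\eta R_t$.
A disorder can occur at time $t\ge1$ only if $R_t>Q_t$, and then
$(R_t,d_t)=(\ell,0)$. A readjustment can occur only if $R_t<Q_t$, and then
$(R_t,d_t)=(u,1)$.

\emph{Step 2. A lower bound for the weighted errors.} Consider the bounded
variables
\[
\begin{aligned}
\Phi_t&=\eta(1-\theta_t)\,w(R_t,d_t)+\theta_t\,v(R_t,d_t),\\
\Psi_t(j)&=\eta(1-\theta_t)\bigl[w(Q_{t+1},j)+\mu\I\{j>d_t\}\bigr]
+\theta_t\,v(Q_{t+1},j),\\
\zeta_t&=\eta(1-\theta_t)\bigl[\lambda(d_t-\ep_0^*)-\mu\varphi_0^*\bigr]
+\theta_t(1-d_t-\ep_1^*).
\end{aligned}
\]
Applying \eqref{w} on $\{\theta_t=0\}$ and \eqref{v} on $\{\theta_t=1\}$, we get
\[
\E\Phi_t=\E\zeta_t+\E\Psi_t\bigl(\sigma(Q_{t+1},d_t)\bigr).
\]
Given $\F_{t+1}$, the odds of $\{\theta_t=1\}$ equal $\eta Q_{t+1}$. Hence
\[
\E\bigl(\Psi_t(j)\,|\,\F_{t+1}\bigr)=\eta(1-q_{t+1})
\bigl[w(Q_{t+1},j)+\mu\I\{j>d_t\}+Q_{t+1}v(Q_{t+1},j)\bigr].
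\]
By Lemma~\ref{lem:mult}(b), replacing $\sigma(Q_{t+1},d_t)$ with the actual
decision $d_{t+1}$ cannot decrease this expression. Therefore
\begin{equation}\label{onestep}
\E\Phi_t\le\E\zeta_t+\E\Psi_t(d_{t+1}).
\end{equation}
The functions $v$ and $w$ take the same values at $(Q_{t+1},d_{t+1})$ and at
$(R_{t+1},d_{t+1})$, so
\[
\Psi_t(d_{t+1})=\Phi_{t+1}+\eta\mu(1-\theta_t)\I\{d_{t+1}>d_t\}
-(\theta_{t+1}-\theta_t)\,(v-\eta w)(R_{t+1},d_{t+1}).
\]
By Step 1 and Lemma~\ref{lem:mono}, the subtracted term equals
$D_1^*-\eta w(\ell,0)$ at every disorder and $\eta w(u,1)$ at every
readjustment. Among the times $1,\ldots,n$, the number of events of either kind
differs from $K$ by at most one. Summing \eqref{onestep} over $t<n$, we obtain
\begin{equation}\label{key}
\E(M_1-\ep_1^*n_1)+\eta\lambda\,\E(M_0-\ep_0^*n_0)+\eta\mu\,\E(A_0-\varphi_0^*n_0)
\ge(D_1^*+\eta\Gamma)\,\E K-O(1),
\end{equation}
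where $\Gamma=w(u,1)-w(\ell,0)$ does not depend on $\eta$.

\emph{Step 3. Changes are frequent.} We claim that $\limsup_n\E K/n>0$. Suppose
that $\E K=o(n)$, and let $z_t=\E\sqrt{p_t(1-p_t)}$. Bayes' formula gives
$\E\sqrt{q_t(1-q_t)}=\gamma z_{t-1}$. Also,
$|\sqrt{p(1-p)}-\sqrt{q(1-q)}|\le\sqrt{|p-q|}$ for $p,q\in[0,1]$, and
$\E|p_t-q_t|=\P(\theta_t\ne\theta_{t-1})$. Thus
\[
z_t\le\gamma z_{t-1}+\sqrt{\P(\theta_t\ne\theta_{t-1})},
\qquad\mbox{and so}\qquad
(1-\gamma)\sum_{t<n}z_t\le1+\sqrt{2n\,\E K}=o(n).
\]
Since $R_t\ge\ell$ when $d_t=0$, and $R_t\le u$ when $d_t=1$,
\[
\P(d_t=\theta_t\,|\,\F_t)\le
\max\bigl\{(\eta\ell)^{-1/2},(\eta u)^{1/2}\bigr\}\sqrt{p_t(1-p_t)}.
\]
It follows that $\E(M_0+M_1)=n-o(n)$. But \eqref{M} gives
$\E(M_0+M_1)\le n\max(\ep_0^*,\ep_1^*)+o(n)$. This is a contradiction, because
$\ep_i^*<1$.

\emph{Step 4. Conclusion.} Bound the left side of \eqref{key} by \eqref{M} and
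\eqref{A}, and divide by $\E K$ along a subsequence provided by Step 3. This
yields
\[
D_1+\eta(\lambda D_0+\mu C)\ge D_1^*+\eta\Gamma.
\]
Now let $\eta\to0$. If $s_0=s_1$, then $\mu=0$, and \eqref{A} is not used.
\end{proof}

\begin{remark}
(i). The self-correcting CUSUM is exactly optimal for every pair $h,\tilde h$,
in particular for the thresholds chosen in \cite{BM21} to control familywise
errors. The comparison is with procedures whose rates in \eqref{M} and \eqref{A}
are no higher. Optimality under the familywise constraints alone is not claimed.

(ii). The lower bound does not rest on an unlikely history, as an essential
supremum may. By Step 3, it holds on average over a number of changes
proportional to $n$, along a subsequence.

(iii). Randomized competitors are covered when their coin tosses are treated as
a part of the observations.
\end{remark}

\section{Equivalence of tracking and sequential testing}\label{sec:equiv}

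We now find all the rates and delays that are possible in \eqref{M}. In this
section, procedures and tests may toss private coins, which the scenario does
not see. A \emph{test} consists of a stopping time $N\ge0$ with
$\E_FN,\E_GN<\infty$ and a terminal decision $\delta\in\{0,1\}$. Its error
probabilities are $\alpha=\P_F(\delta=1)$ and $\beta=\P_G(\delta=0)$. Write
$\Lambda_j=L_1\cdots L_j$.

\subsection{Tests applied backward in time}

Given a test, apply it at each time $t$ to $X_t,X_{t-1},\ldots,X_1$, in this
order. Let $d_t$ be its decision, or $0$ if it runs out of data.

\begin{lemma}\label{lem:back}
For this procedure, in every scenario and for all $n$,
\[
\E M_0\le\alpha\,\E n_0+\E_FN\cdot\E K,\qquad
\E M_1\le\beta\,\E n_1+\E_GN\cdot\E K.
\]
\end{lemma}

\begin{proof}
Let
\[
y_t=\sum_{j\ge0}\bigl[\P_G(d_{t+j}=0\,|\,\F_t)-\P_G(N\le j,\ \delta=0)\bigr].
\]
The test applied at time $t+j$ reads $j$ new observations before it reaches
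$X_t$. Hence the $j$-th term lies between $0$ and $\P_G(N>j)$, and
$0\le y_t\le\E_GN$. Shifting the index of summation gives
\[
y_t-\E_G(y_{t+1}\,|\,\F_t)=\P(d_t=0\,|\,\F_t)-\beta,
\]
where the probability on the right refers only to the coins.
Lemma~\ref{lem:tele} yields the bound for $M_1$. The bound for $M_0$ is
symmetric, and there $y_0=0$ because the default decision is $0$.
\end{proof}

The single-threshold CUSUM arises in this way. Indeed, for $y\in(\ell,u]$, we
have $R_t\ge y$ if and only if $R_{t-1}\ge y/L_t$. The latter is certain if
$y/L_t\le\ell$ and impossible if $y/L_t>u$. Iterating from $y=1$, we see that
$d_t$ is the backward decision of the SPRT
\begin{equation}\label{sprt}
N=\min\{j:\Lambda_j\notin[1/u,1/\ell)\},\qquad\delta=\I\{\Lambda_N\ge1/\ell\}.
\end{equation}
If this test runs out of data, then $d_t=0$ for the start $(\ell,0)$, and
$d_t=1$ for the start $(u,1)$. Thus the terms of the two series in \eqref{Dstar}
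are $\P_F(N>t)$ and $\P_G(N>t)$, and
\[
(\ep_0^*,\ep_1^*,D_0^*,D_1^*)=(\alpha,\beta,\E_FN,\E_GN).
\]

\begin{remark}
Take any non-randomized test whose error probabilities do not exceed those of
\eqref{sprt}, and apply it backward. By Lemma~\ref{lem:back} and
Theorem~\ref{thm:main}, both of its expected sample sizes are at least those of
\eqref{sprt}. Hence Theorem~\ref{thm:main} contains the Wald--Wolfowitz theorem
for the tests \eqref{sprt}. No optimal stopping theory has been used so far.
\end{remark}

\subsection{The least informative scenario}

A general procedure need not come from a test, so the converse to
Lemma~\ref{lem:back} requires a lower bound. For $\pi\in(0,1)$ and $\rho,x>0$,
let
\begin{equation}\label{B}
B(x)=B(x;\pi,\rho)=\inf_{\rm tests}
\bigl\{(1-\pi)\alpha+\rho\,\E_FN+x\,(\pi\beta+\rho\,\E_GN)\bigr\}.
\end{equation}
Then $B(x)/(1+x)$ is the Bayes risk of Wald's problem with prior odds $x$,
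losses $1-\pi$ and $\pi$ for the two errors, and cost $\rho$ per observation. We
use its classical solution (\cite{ABG49}; \cite{Ferguson67}, Chapter 7). The
function $B$ is continuous, and either $B(x)=\min(\pi x,1-\pi)$ for all $x$, or
the following holds for some $0<x_-<x_+<\infty$. We have $B(x)=\pi x$ for
$x\le x_-$ and $B(x)=1-\pi$ for $x\ge x_+$. It is optimal to sample while
$x\Lambda_j\in(x_-,x_+)$, and then to decide $0$ below this interval and $1$
above it. At its endpoints, stopping and continuing are both optimal.

\begin{lemma}\label{lem:least}
For all $\pi\in(0,1)$ and $\rho>0$, there is a scenario with
\[
\E n_1=\pi n+O(1),\qquad\E K\le\rho n+O(1),
\]
in which, for every $x>0$,
\[
\inf_{\rm procedures}\E(M_0+xM_1)=nB(x;\pi,\rho)+O(1).
\]
\end{lemma}

\begin{proof}
In a scenario of Lemma~\ref{lem:steer}, the infimum equals $nB_n(x)$, where
\[
B_n(x)=\frac1n\sum_{t<n}\E\min(1-p_t,\,xp_t).
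\]

\emph{Case 1: $B(x)=\min(\pi x,1-\pi)$ for all $x$.} Take $O_t=\pi/(1-\pi)$.
Then $p_t=\pi$, $\E n_1=\pi n$, and $B_n=B$. The probability of a disorder at
time $t\ge1$ is $\E(\pi-q_t)^+=\pi(1-\pi)\tau$, where $\tau=\int(f-g)^+$. There
is a test with $N=1$ and $\alpha+\beta=1-\tau$. Using it in \eqref{B} at
$x=(1-\pi)/\pi$, we get $1-\pi\le(1-\pi)(1-\tau)+\rho/\pi$. Thus
$\pi(1-\pi)\tau\le\rho$, as required.

\emph{Case 2: there is a continuation interval $(x_-,x_+)$.} Put $\ell=1/x_+$
and $u=1/x_-$, and take
\[
O_0=\ell,\qquad O_t=(O_{t-1}L_t\vee\ell)\wedge u.
\]
Let $\pi_n=\E n_1/n$ and $\rho_n=\E K/n$. We have $B_n(x)=m_0(x)+x\,m_1(x)$,
where
\[
m_0(x)=\frac1n\sum_{t<n}\P(\theta_t=0,\ xO_t\ge1),\qquad
m_1(x)=\frac1n\sum_{t<n}\P(\theta_t=1,\ xO_t<1).
\]
The pair $(m_0,m_1)$ equals $(0,\pi_n)$ for $x<x_-$ and $(1-\pi_n,0)$ for
$x\ge x_+$.

Let $x\in[x_-,x_+)$, so that $\ell<1/x\le u$. For $t\ge1$, the events
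$\{xO_t\ge1\}$ and $\{xL_tO_{t-1}\ge1\}$ coincide. Every readjustment at time
$t$ occurs on this event, because it requires $O_{t-1}L_t>u$. Every disorder
occurs on its complement, because it requires $O_{t-1}L_t<\ell$. Therefore
\[
\begin{aligned}
\P(\theta_t=0,\ xO_t\ge1)&=\P(\theta_{t-1}=0,\ xL_tO_{t-1}\ge1)
+\P(\theta_t<\theta_{t-1}),\\
\P(\theta_t=1,\ xO_t<1)&=\P(\theta_{t-1}=1,\ xL_tO_{t-1}<1)
+\P(\theta_t>\theta_{t-1}).
\end{aligned}
\]
Averaging over $t$, we get, uniformly in $x\in[x_-,x_+)$,
\begin{equation}\label{renewal}
m_0(x)=\rho_n+\E_F\,m_0(xL)+O(1/n),\qquad m_1(x)=\rho_n+\E_G\,m_1(xL)+O(1/n).
\end{equation}

Consider the Bayes test $N_x=\min\{j:x\Lambda_j\notin[x_-,x_+)\}$, with error
probabilities $\alpha_x$ and $\beta_x$. Its expected sample sizes are bounded in
$x$, since a run of fixed length with $L_t\ge c>1$ forces it to stop. Iterating
\eqref{renewal} up to time $N_x$ gives, uniformly in $x\in[x_-,x_+)$,
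\begin{equation}\label{Bn}
B_n(x)=J_x(\pi_n,\rho_n)+O(1/n),\qquad\mbox{whereas}\qquad B(x)=J_x(\pi,\rho).
\end{equation}
Here
$J_x(\pi',\rho')=(1-\pi')\alpha_x+x\pi'\beta_x+\rho'\nu_x$ and
$\nu_x=\E_FN_x+x\,\E_GN_x\ge1$.

It remains to identify $\pi_n$ and $\rho_n$. Let $(\alpha_-,\beta_-,\nu_-)$ be
the value of $(\alpha_x,\beta_x,\nu_x)$ at $x_-$, and let
$(\alpha_+,\beta_+,\nu_+)$ be a limit point of it as $x\uparrow x_+$. Since
$B_n$ is continuous, $B_n(x_-)=\pi_nx_-$ and $B_n(x_+)=1-\pi_n$. The same holds
for $B$ with $\pi$ in place of $\pi_n$. By \eqref{Bn}, the linear system
\[
\begin{aligned}
(1-\pi')\,\alpha_--\pi'x_-(1-\beta_-)+\rho'\nu_-&=0,\\
-(1-\pi')(1-\alpha_+)+\pi'x_+\beta_++\rho'\nu_+&=0
\end{aligned}
\]
is satisfied exactly by $(\pi',\rho')=(\pi,\rho)$, and up to $O(1/n)$ by
$(\pi_n,\rho_n)$. Both coefficients of $\rho'$ are positive. The coefficient of
$\pi'$ is non-negative in the second equation. It is negative in the first one,
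because that equation at $(\pi,\rho)$ forces $\beta_-<1$. Hence the system is
non-singular, and $(\pi_n,\rho_n)=(\pi,\rho)+O(1/n)$. The lemma now follows from
\eqref{Bn} for $x\in[x_-,x_+)$, and from the explicit values of $m_0,m_1$ for
the other $x$.
\end{proof}

The scenario does not depend on $x$. In view of Lemma~\ref{lem:back}, it is
least favorable for all ratios of the two losses at once, among scenarios with
the given out-of-control fraction $\pi$ and frequency of changes at most $\rho$.

\subsection{The attainable region and the minimax risk}

\begin{theorem}[Equivalence]\label{thm:equiv}
A procedure with misclassification rates $\ep_0,\ep_1$ and delays $D_0,D_1$
exists if and only if there is a sequential test of $F$ against $G$ with
\begin{equation}\label{region}
\alpha\le\ep_0,\qquad\beta\le\ep_1,\qquad\E_FN\le D_0,\qquad\E_GN\le D_1.
\end{equation}
\end{theorem}

\begin{proof}
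Sufficiency is Lemma~\ref{lem:back}. For necessity, let $\mathcal T$ be the set
of vectors $(\ep_0,\ep_1,D_0,D_1)$ for which \eqref{region} can be met. It is
convex, because tests can be mixed.

The set $\mathcal T$ is also closed. A test is described by the
$\F_j$-measurable functions $\psi_{ji}=\P(N=j,\delta=i\,|\,\F_j)\ge0$, whose
total sum is at most one. Take tests corresponding to a convergent sequence in
$\mathcal T$. Along a subsequence, each $\psi_{ji}$ converges weakly in
$L^2(\P_F)$, and the limits satisfy the same constraints. These functions are
bounded and $\Lambda_j$ is integrable, so the probabilities of
$\{N=j,\delta=i\}$ converge under both $\P_F$ and $\P_G$. By Fatou's lemma,
applied to the error probabilities and to $\sum_j\P(N>j)$, the limits define a
test that meets the limiting bounds.

Now suppose that a procedure satisfies \eqref{M}. In the scenario of
Lemma~\ref{lem:least}, dividing by $n$ and letting $n\to\infty$, we get
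\[
(1-\pi)\,\ep_0+x\pi\,\ep_1+\rho D_0+x\rho D_1\ge B(x;\pi,\rho).
\]
The right side is the infimum of the same linear form over $\mathcal T$. Every
vector with positive coordinates is proportional to $(1-\pi,x\pi,\rho,x\rho)$
for some $\pi,\rho,x$. Thus no linear form with positive coefficients is smaller
at $(\ep_0,\ep_1,D_0,D_1)$ than its infimum over $\mathcal T$.

If this point were outside $\mathcal T$, the separation theorem would give a
linear form that is smaller at the point than its infimum over $\mathcal T$. Its
coefficients would be non-negative, because $\mathcal T$ is closed under
increasing the coordinates. Since $\mathcal T\subset[0,\infty)^4$, adding a
small positive number to each coefficient would preserve the strict inequality.
This is a contradiction.
\end{proof}

\begin{theorem}[Minimax risk]\label{thm:minimax}
For every $\rho>0$, as $n\to\infty$,
\[
\inf_{\rm procedures}\ \sup_{{\rm scenarios}:\ \E K\le\rho n}\E(M_0+M_1)
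=n\inf_{\rm tests}\bigl\{\max(\alpha,\beta)+\rho\,(\E_FN+\E_GN)\bigr\}+O(1).
\]
\end{theorem}

\begin{proof}
The upper bound, with no remainder, follows from Lemma~\ref{lem:back}. For the
lower bound, write
$\max(\alpha,\beta)=\max_{0\le\pi\le1}[(1-\pi)\alpha+\pi\beta]$. By the minimax
theorem \cite{Sion58} on $[0,1]\times\mathcal T$, the infimum on the right
equals $\max_{0\le\pi\le1}B(1;\pi,\rho)$. This function of $\pi$ is
non-negative and upper semicontinuous, and it vanishes at $0$ and $1$. So it has
a maximizer in $(0,1)$. Take the scenario of Lemma~\ref{lem:least} for this
$\pi$, and allow no changes during the last $m$ steps. For a large enough
constant $m$, we have $\E K\le\rho n$, and every procedure has
$\E(M_0+M_1)\ge(n-m)B(1;\pi,\rho)-O(1)$.
\end{proof}

\section{Non-random change-points. Changes to unknown distributions}
\label{sec:fixed}

\subsection{Non-random change-points}

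Our least favorable change-points depend on the data, and we do not claim exact
optimality when the change-points are known to be non-random. However, little
can be gained from this knowledge. Assume that $\E_G\log^2L<\infty$, and let
$I=\E_G\log L$.

Given $\ep_0,\ep_1\in(0,1)$, take the single-threshold CUSUM with $\ell=\ep_0$
and $u=1/\ep_1$. Wald's inequalities for the test \eqref{sprt} give
$\ep_i^*\le\ep_i$. By \cite{Lorden70}, the mean overshoot of $\log\Lambda_j$
over a positive level is at most $\E_G\log^2L/I$. Hence, by Wald's identity,
\begin{equation}\label{upperD}
D_1^*=\E_GN\le\frac{|\log\ep_0|}{I}+\frac{\E_G\log^2L}{I^2}.
\end{equation}

\begin{proposition}\label{prop:fixed}
Suppose that a procedure satisfies \eqref{M}, with no remainder, whenever there
is at most one transient change and its endpoints are non-random. Then
\[
D_1\ge\frac{|\log\ep_0|+2\log(1-\gamma)}{I+\ep_1(1+|\log\ep_0|)}-2.
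\]
In particular, $D_1\ge D_1^*-O(1)$ as $\ep_0\to0$, provided that
$\ep_1\log^2\ep_0$ stays bounded.
\end{proposition}

\begin{proof}
Let $x=1/\ep_0$. Fix the start $a$ of the change, and average the bound for
$M_1$ over its end $b$, with $\P(b-a>j)=(1-\ep_1)^j$. This gives
\[
\sum_{j\ge0}(1-\ep_1)^j\,\E_F\bigl[L_{a+1}\cdots L_{a+j}\I\{d_{a+j}=0\}\bigr]
\le D_1+1.
\]
Let $Z_0=1$ and $Z_{t+1}=1+(1-\ep_1)Z_tL_{t+1}$. Summing over $a<n$, we get
$\sum_{t<n}\E_FZ_t\I\{d_t=0\}\le n(D_1+1)$. The scenario with no change gives
$\sum_{t<n}x\,\P_F(d_t=1)\le n$. Hence
\begin{equation}\label{Zx}
\frac1n\sum_{t<n}\E_F(Z_t\wedge x)\le D_1+2.
\end{equation}

Consider the bounded, concave, non-decreasing function
$\psi(z)=\int_0^z\log^+(x/y)\,dy$. We have $\psi(z)\ge z(1+\log(x/z))$, with
equality for $z\le x$. Since $\E_FL\log L=I$, it follows that for $z\ge1$,
\[
\E_F\psi(zL)\ge\psi(z)-I\,(z\wedge x),\qquad\psi(z)\le(1+\log x)(z\wedge x).
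\]
By concavity, $\psi(Z_{t+1})\ge(1-\ep_1)\psi(Z_tL_{t+1})+\log(x/Z_{t+1})$. Also,
$\E_F\sqrt{Z_{t+1}}\le\sum_{j\ge0}\gamma^j$, so that
$\E_F\log Z_{t+1}\le-2\log(1-\gamma)$ by Jensen's inequality. Combining these
bounds,
\[
\E_F\psi(Z_{t+1})-\E_F\psi(Z_t)\ge\log x+2\log(1-\gamma)
-\bigl[I+\ep_1(1+\log x)\bigr]\,\E_F(Z_t\wedge x).
\]
Average over $t<n$, apply \eqref{Zx}, and let $n\to\infty$. This proves the
first statement, and the second one follows by comparison with \eqref{upperD}.
\end{proof}

\subsection{Unknown distributions}

As discussed in \cite{BM21}, the distributions may be unknown and may differ
from one segment to another. Suppose only that, given the past, $L_t$ is
stochastically no larger than under $F$ when the process is in control, and
stochastically no smaller than under $G$ when it is out of control. This is the
condition used for a single change in \cite{UVM11}. For example, it holds in a
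one-parameter exponential family whose natural parameter varies freely below
$\vartheta_0$ in control and above $\vartheta_1>\vartheta_0$ out of control,
where $F$ and $G$ correspond to $\vartheta_0$ and $\vartheta_1$.

By Lemma~\ref{lem:mono}, $v(x,\sigma(x,d))$ is non-increasing in $x$. Hence
replacing $G$ with such a distribution can only decrease the expectation in
\eqref{v}. This is the inequality needed in the proof of Lemma~\ref{lem:tele},
so the bound for $M_1$ in Proposition~\ref{prop:upper} remains valid. By
reflection, so does the bound for $M_0$. The lower bounds of
Theorem~\ref{thm:main} remain valid as well, because the class of scenarios has
become larger. This proves our last result.

\begin{proposition}
In this composite model, the single-threshold CUSUM satisfies \eqref{M} with the
same $\ep_i^*$ and $D_i^*$, and with no remainder. It minimizes both delays
among all procedures whose misclassification rates do not exceed $\ep_0^*$ and
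$\ep_1^*$.
\end{proposition}

\begin{thebibliography}{99}

\bibitem{ABG49}
K.~J. Arrow, D.~Blackwell, and M.~A. Girshick.
Bayes and minimax solutions of sequential decision problems.
{\em Econometrica}, 17:213--244, 1949.

\bibitem{BM21}
M.~Baron and S.~V. Malov.
Detection and estimation of multiple transient changes.
arXiv:2112.06308, 2021.

\bibitem{BM25}
M.~Baron and S.~V. Malov.
Practical properties of the CUSUM process.
arXiv:2502.09185, 2025.

\bibitem{BL09}
E.~Bayraktar and M.~Ludkovski.
Sequential tracking of a hidden Markov chain using point process observations.
{\em Stochastic Processes and their Applications}, 119:1792--1822, 2009.

\bibitem{Ferguson67}
T.~S. Ferguson.
{\em Mathematical Statistics: A Decision Theoretic Approach}.
Academic Press, New York, 1967.

\bibitem{GIZ26}
T.~Gafni, G.~Iyengar, and A.~Zeevi.
The cost of learning under multiple change points.
arXiv:2602.11406, 2026.

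\bibitem{GL13}
A.~Gandy and F.~D.-H. Lau.
Non-restarting CUSUM charts and control of the false discovery rate.
arXiv:1204.4333, 2012.

\bibitem{Gapeev16}
P.~V. Gapeev.
Bayesian switching multiple disorder problems.
{\em Mathematics of Operations Research}, 41:1108--1124, 2016.

\bibitem{KL92}
R.~Z. Khas'minskii and B.~V. Lazareva.
On some filtration procedure for jump Markov process observed in white Gaussian
noise.
{\em Annals of Statistics}, 20:2153--2160, 1992.

\bibitem{LG13}
F.~D.-H. Lau and A.~Gandy.
Optimality of non-restarting CUSUM charts.
arXiv:1205.1937, 2012.

\bibitem{Lorden70}
G.~Lorden.
On excess over the boundary.
{\em Annals of Mathematical Statistics}, 41:520--527, 1970.

\bibitem{Lorden71}
G.~Lorden.
Procedures for reacting to a change in distribution.
{\em Annals of Mathematical Statistics}, 42:1897--1908, 1971.

\bibitem{MS20}
S.~Marano and A.~H. Sayed.
Decision-making algorithms for learning and adaptation with application to
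COVID-19 data.
arXiv:2012.07844, 2020.

\bibitem{Mou86}
G.~V. Moustakides.
Optimal stopping times for detecting changes in distributions.
{\em Annals of Statistics}, 14:1379--1387, 1986.

\bibitem{MUZ19}
A.~Muravlev, M.~Urusov, and M.~Zhitlukhin.
Sequential tracking of an unobservable two-state Markov process under Brownian
noise.
arXiv:1908.01162, 2019.

\bibitem{Page54}
E.~S. Page.
Continuous inspection schemes.
{\em Biometrika}, 41:100--115, 1954.

\bibitem{Ritov90}
Y.~Ritov.
Decision theoretic optimality of the CUSUM procedure.
{\em Annals of Statistics}, 18:1464--1469, 1990.

\bibitem{Siegmund76}
D.~Siegmund.
The equivalence of absorbing and reflecting barrier problems for stochastically
monotone Markov processes.
{\em Annals of Probability}, 4:914--924, 1976.

\bibitem{Sion58}
M.~Sion.
On general minimax theorems.
{\em Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem{TH26}
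A.~Tajer and J.~Heydari.
Probability-maximizing change detection: finite-window optimality.
arXiv:2609.02570, 2026.

\bibitem{UVM11}
J.~Unnikrishnan, V.~V. Veeravalli, and S.~P. Meyn.
Minimax robust quickest change detection.
{\em IEEE Transactions on Information Theory}, 57:1604--1614, 2011.

\bibitem{WW48}
A.~Wald and J.~Wolfowitz.
Optimum character of the sequential probability ratio test.
{\em Annals of Mathematical Statistics}, 19:326--339, 1948.

\end{thebibliography}

\end{document}
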